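\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{asmp}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\pmin}{p_{\min}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robust Meta-learning for Mixed Linear Regression\\
without Robust PCA or Sum-of-Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kong, Somani, Kakade and Oh showed that a mixture of $k$ linear regressions can be
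learned from tasks with few examples each, even if some tasks are supplied by an
adversary. Their proof develops a robust PCA algorithm, builds sum-of-squares
certificates for a clustering theorem, and calls a robust regression algorithm.
We prove their main theorem from textbook concentration inequalities and two short
lemmas about convex programs. The first reweights the data using only the
covariates, after which ordinary PCA and least absolute deviations are already
robust. The second selects pairs of tasks. We apply it to tensor products of
independent pieces of a task, so that second moments do the work of higher moments.
The proof needs fewer samples and tolerates more corruption than the original.
It also closes a gap in the original bound on the noise variances, at the price of
an exhaustive search in the range of parameters that the gap affects.
\end{abstract}

\section{Introduction}

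In meta-learning one is given many related tasks, each too small to be solved on
its own. A basic model lets every task be one of $k$ unknown linear regressions in
$\R^d$. Kong et al.~\cite{KSSKO} learned this model from many \emph{light} tasks
and a few \emph{heavy} tasks with about $\sqrt k$ examples each. The main theorem
of Kong, Somani, Kakade and Oh~\cite[Theorem~1]{KSKO} lowers the size of the heavy
tasks to as little as $\log k$, and allows a fraction of all tasks to be corrupted.

The proof in \cite{KSKO} has a separate piece of machinery for each of its three
steps. The span of the regression vectors is found by a randomized double filter,
analyzed uniformly over all $k$-dimensional subspaces. The heavy tasks are
clustered by the algorithm of Kothari and Steinhardt~\cite{KS}, which needs a
sum-of-squares certificate for their moments. The final estimates come from the
robust estimators of \cite{DKS,LM}.

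We give a proof that uses none of these, and no other theorem from robust
statistics. It also gives better bounds, which in the balanced case read as follows.

\begin{corollary}[of Lemmas~\ref{lem:subspace}--\ref{lem:refine}, informal]
Suppose that the mixing weights are of order $1/k$, and that the regression vectors
are separated at the scale of the labels. For any integer $m\ge1$, these vectors
can be estimated up to $\eps$ times the noise level from $\tilde O(dk^2)$ examples
in $\tilde O(k^3)$ or more light tasks, $k^{O(m)}$ heavy tasks of size
$O(mk^{2/m})$, and $\tilde O(dk/\eps^2)$ examples in tasks of logarithmic size.
A fraction $\tilde O(\eps/k)$ of each collection may be corrupted. The running
time is polynomial in the size of the data.
\end{corollary}

\subsection{Problem formulation and notations}

There are $k\ge2$ components, with regression vectors $w_a\in\R^d$, noise levels
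$s_a$ and probabilities $p_a$. Each task $i$ independently draws a hidden
component $a(i)$ from $(p_a)_{a\in[k]}$. It then draws independent examples
\[
 y_{ij}=\ip{w_{a(i)}}{x_{ij}}+e_{ij},\qquad
 x_{ij}\sim\Ncal(0,\Id_d),\quad e_{ij}\sim\Ncal(0,s_{a(i)}^2),
\]
with $e_{ij}$ independent of $x_{ij}$. The goal is to estimate all
$(w_a,s_a,p_a)$, up to a permutation of the components.

\medskip\noindent{\bf Notations.}
Let $\rho_a^2=s_a^2+\|w_a\|^2$, $\rho=\max_a\rho_a$, $\pmin=\min_ap_a>0$ and
$\Delta=\min_{a\ne a'}\|w_a-w_{a'}\|>0$. Thus $\Delta\le2\rho$ and $k\le1/\pmin$.
Let $\smin$ be the smallest nonzero eigenvalue of $\sum_ap_aw_aw_a^\top$.
Norms are Euclidean for vectors and spectral for matrices. The letters $C$ and $c$
denote sufficiently large and sufficiently small absolute constants. Given a
failure probability $\delta\in(0,1/2)$, we put $L=\log(100k/\delta)$ and call an
event \emph{likely} if it has probability at least $1-e^{-L}$. In statements about
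running time, we treat convex programs and eigendecompositions as solved exactly.

\subsection{Algorithm and intuitions}

We keep the three-step outline of \cite[Algorithm~1]{KSKO} and change how each
step is carried out. The inputs are the data, $k$, $m$, $\rho$, $\pmin$ and the
corruption levels.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
{\bf Algorithm 1} (details in \S\ref{sec:detail})
\begin{enumerate}
\item \emph{Subspace estimation.} Reweight the first light dataset. Take the top
$k$ eigenvectors of the weighted average of $\cos(y/\rho)(\Id-xx^\top)$.
\item \emph{Clustering.} Project the heavy tasks and cut each into $6m$ pieces.
Select pairs of tasks using tensor products of the differences of their pieces.
Read off $k$ rough centers.
\item \emph{Classification and estimation.} Assign each task of the second light
dataset to the center with the least residual. Reweight each class and fit it by
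least absolute deviations.
\end{enumerate}}}
\end{center}

\noindent{\bf Subspace estimation and regression.}
The covariates are known to have covariance $\Id$. If we choose weights that keep
their second moment close to $\Id$, the inserted points can carry almost none of
it. Hence they cannot move any statistic that is bounded by $1+\ip vx^2$, whatever
their labels. Steps 1 and 3 both use only statistics of this kind. For regression
this idea is due to Pensia, Jog and Loh~\cite{PJL}. Bounding the label by a cosine
makes it apply to the subspace as well.

\medskip\noindent{\bf Clustering.}
Averaging a whole task gives one estimate $z$ of its regression vector. The high
moments of $z$ are bounded in every direction, but this is not a spectral
condition, which is why \cite{KSKO} needs sum-of-squares. Cutting the task into
$M$ pieces gives $M$ independent estimates. The expectation of a tensor product of
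independent matrices is the tensor product of their expectations, so its spectral
norm is bounded by second moments alone. A separation $D$ between components is
still amplified to about $D^{2M}$. This is enough for one spectral program to tell
which pairs of tasks come from the same component.

\section{Main results}

The two assumptions are those of \cite{KSKO}.

\begin{asmp}\label{asmp:data}
There are three independent datasets $\Dcal_{L1},\Dcal_H,\Dcal_{L2}$. They consist
of $n_{L1},n_H,n_{L2}$ tasks with at least $t_{L1},t_H,t_{L2}$ examples each,
where $t_{L1},t_{L2}<d$. Surplus examples are discarded.
\end{asmp}

\begin{asmp}\label{asmp:adv}
Each dataset is corrupted by an adversary who sees all of that dataset. The
adversary replaces at most a fraction $\alpha_{L1}$, $\alpha_H$ or $\alpha_{L2}$
of its tasks, respectively, by arbitrary ones.
\end{asmp}

The adversary of a dataset may also see the datasets used in earlier steps. As in
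the proof in \cite{KSKO}, the output of a step is independent of the uncorrupted
data of later steps.

\subsection{Meta-learning}

\begin{thm}\label{thm:main}
Let $\delta\in(0,1/2)$, $\eps\in(0,1/2]$, $m\in\mathbb N$ and
$\tilde\alpha=\max\{\Delta^2\smin^2,\ \Delta^6\pmin^2\}/(\rho^6k^2)$.
Under Assumptions~\ref{asmp:data} and~\ref{asmp:adv}, suppose that
\begin{align*}
n_{L1}&\ge CL\Big(\frac{dk^2}{\tilde\alpha\,t_{L1}}+\frac{k}{\tilde\alpha^2}\Big),
& t_{L1}&\ge1, & \alpha_{L1}&\le c\,\tilde\alpha,\\
n_H&\ge\frac{k^{Cm}L}{\pmin},
& t_H&\ge\frac{Cm\rho^2}{\Delta^2\pmin^{2/m}}, & \alpha_H&\le c\,\pmin,\\
n_{L2}&\ge\frac{CdL}{t_{L2}\,\pmin\eps^2},
& t_{L2}&\ge\frac{C\rho^4}{\Delta^4}\log\frac{kn_{L2}}{\delta},
& \alpha_{L2}&\le\frac{c\,\pmin\eps}{\log(1/\eps)}.
\end{align*}
Then with probability at least $1-\delta$ the output of Algorithm~1 satisfies,
for all $a\in[k]$,
\begin{equation}\label{eq:main}
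\|\hat w_a-w_a\|\le\eps s_a,\qquad
|\hat s_a^2-s_a^2|\le\frac{\eps s_a^2}{\sqrt{t_{L2}}},\qquad
|\hat p_a-p_a|\le\eps\sqrt{\frac{t_{L2}}{d}}\;p_a+\alpha_{L2}.
\end{equation}
\end{thm}

This is \cite[Theorem~1]{KSKO} with its hidden logarithms written out. The factor
$\log(1/\eps)$ in its hypotheses requires $\eps$ to stay away from $1$, and we fix
the cutoff at $1/2$. The proof is assembled in \S\ref{app:main}.

\begin{remark}[Dependency in $\Dcal_{L1}$]
We quote the conditions of \cite{KSKO}, but Lemma~\ref{lem:subspace} needs less.
When $\Delta\asymp\rho$ and $\pmin\asymp1/k$, it tolerates $\alpha_{L1}$ of order
$1/(k\log k)$ with $\tilde O(dk^2)$ examples. The worst case of the conditions
above is $k^{-4}$ and $\tilde O(dk^6)$.
\end{remark}

\begin{remark}[Dependency in $\Dcal_H$]
The statement in \cite{KSKO} also asks for
$n_H=\tilde\Omega(\rho^4/(\Delta^4\pmin t_H))$ and
$\alpha_H=\tilde O(\pmin\sqrt{t_H}\Delta^2/\rho^2)$. We do not need these conditions.
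\end{remark}

\begin{remark}[Running time and the noise variances]\label{rem:time}
All estimates except $\hat s_a$ are computed in time polynomial in $k^m$ and the
size of the data. In the same time we compute a trimmed mean $\check s_a^2$ with
\begin{equation}\label{eq:fast}
|\check s_a^2-s_a^2|\le\eps\max\{\eps,\ t_{L2}^{-1/2}\}\,s_a^2 .
\end{equation}
So for $\eps\le t_{L2}^{-1/2}$, all of \eqref{eq:main} is achieved in this time.
For larger $\eps$ we obtain the middle bound of \eqref{eq:main} only by exhaustive
search. The argument of \cite{KSKO} does not establish that bound in this range.
It shows that its estimate is close to $s_a^2+\|\hat w_a-w_a\|^2$ and then omits
the second term, for which it has only the bound $\eps^2s_a^2$. With this term
restored, it gives \eqref{eq:fast} up to a constant.
\end{remark}

\subsection{Two convex programs}

All the robustness comes from the following two lemmas.

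Given a list $T$ of examples and an integer $b\ge0$, let
$\textsc{Reweight}(T,b)$ be a solution of
\[
 \text{minimize}\quad\Big\|\sum_{i\in T}q_ix_ix_i^\top\Big\|
 \quad\text{over}\quad q\in[0,1]^T\ \text{ with }\ \sum_{i\in T}(1-q_i)\le b .
\]

\begin{lemma}[Reweighting]\label{lem:reweight}
Let $(x_i,y_i)_{i\in\Ical}$ be $N$ examples, with independent
$x_i\sim\Ncal(0,\Id_d)$ and arbitrary $y_i$. Let $\eta\in(0,1)$,
$N\ge C(d+L)/\eta^2$ and $b\le c\eta N/\log(e/\eta)$. The following is likely.
For every $T$ obtained from $\Ical$ by at most $b$ deletions and $b$ insertions,
every unit vector $v$, and every function with $|f(x,y)|\le1+\ip vx^2$, the
weights $q=\textsc{Reweight}(T,b)$ satisfy
\[
 \Big|\sum_{i\in T}q_if(x_i,y_i)-\sum_{i\in\Ical}f(x_i,y_i)\Big|\le\eta N .
\]
\end{lemma}

Given positive semidefinite matrices $A_1,\dots,A_N$ and $\lambda>0$, let
$\textsc{Select}((A_e),\lambda)$ be the set $E=\{e:q_e\ge1/2\}$, where $q$ minimizes
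\[
 \Psi(q)=\sum_e(1-q_e)+\frac1\lambda\Big\|\sum_eq_eA_e\Big\|
 \quad\text{over}\quad q\in[0,1]^N .
\]

\begin{lemma}[Selection]\label{lem:select}
We have $\|\sum_{e\in E}A_e\|\le2\lambda N$. For every $G\subseteq[N]$, we have
$|G\setminus E|\le\frac2\lambda\|\sum_{e\in G}A_e\|$.
\end{lemma}

Both are proved in \S\ref{app:programs}.

\section{Details of the algorithm and the analyses}\label{sec:detail}

\subsection{Robust subspace estimation}

Pool the $N=n_{L1}t_{L1}$ examples of $\Dcal_{L1}$ into a list $T$, and let
$q=\textsc{Reweight}(T,\lfloor\alpha_{L1}n_{L1}\rfloor t_{L1})$. Let the columns
of $U$ be orthonormal eigenvectors for the $\min\{k,d\}$ largest eigenvalues of
\[
 \hat Q=\frac1N\sum_{i\in T}q_i\cos(y_i/\rho)\,(\Id-x_ix_i^\top).
\]

\begin{lemma}[Subspace]\label{lem:subspace}
Let $\gamma=\max\{\pmin\Delta^2/(4\rho^2),\ \smin\Delta/(2\rho^3)\}$, which is at
most $1$. Suppose that $N\ge C(d+L)/\gamma^2$, $n_{L1}\ge C(k+L)/\gamma^2$ and
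$\alpha_{L1}\le c\gamma/\log(e/\gamma)$. Then with probability at least $1-\delta/3$,
\begin{equation}\label{eq:subspace}
 \|(\Id-UU^\top)w_a\|\le\Delta/8\qquad\text{for all }a.
\end{equation}
\end{lemma}

The proof is in \S\ref{app:subspace}.

\medskip\noindent{\bf Time complexity:} one semidefinite program and one
eigendecomposition.

\subsection{Robust clustering}

Write $p=\pmin$, $n=n_H$, $M=6m$, $\tau=\lfloor t_H/M\rfloor$ and $\theta=1/200$.
Take $M$ disjoint blocks of $\tau$ examples from each heavy task $i$, and form its
\emph{views}
\[
 z_{i\ell}=\frac1{\rho\sqrt{2\tau}}\sum_{j\in\text{block }\ell}y_{ij}\,U^\top x_{ij},
 \qquad \ell\in[M].
\]
We use the following routine for the mean of points $z_1,\dots,z_h$.
\textsc{Mean} applies \textsc{Select} with $\lambda=1200$ to the $h^2$ matrices
$(z_i-z_j)(z_i-z_j)^\top$. It returns the average of those $z_i$ for which at
least $h/2$ pairs $(i,j)$ were selected, or $0$ if there are none.

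\begin{center}
\fbox{\parbox{0.94\textwidth}{
{\bf Algorithm 2} (clustering)
\begin{enumerate}
\item Let $E=\textsc{Select}\big((A_{ij})_{i,j\in[n]},\ 4^M/(\theta^2p^4)\big)$, where
\[
 A_{ij}=\bigotimes_{\ell=1}^M
 \Big(\Id+(z_{i\ell}-z_{j\ell})(z_{i\ell}-z_{j\ell})^\top\Big).
\]
\item For each $i$, let $\Gamma_i=\{j:(i,j)\in E\}$ and
$\tilde\mu_i=\textsc{Mean}((z_{j1})_{j\in\Gamma_i})$.
\item Keep $\tilde\mu_i$ if at least $pn/2$ of the $\tilde\mu_j$ are within
distance $300$ of it. Choose a maximal set of kept points with pairwise distances
greater than $900$.
\item For each chosen point $\tilde\mu$, output the center
$\tilde w=\rho\sqrt{2/\tau}\;U\tilde\mu$.
\end{enumerate}}}
\end{center}

\begin{lemma}[Rough centers]\label{lem:cluster}
Fix $U$ satisfying \eqref{eq:subspace}. Under the conditions of
Theorem~\ref{thm:main} on $\Dcal_H$, with probability at least $1-\delta/3$
Algorithm~2 outputs exactly $k$ centers, and they can be ordered so that
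\begin{equation}\label{eq:rough}
 \|\tilde w_a-w_a\|\le\Delta/4\qquad\text{for all }a.
\end{equation}
\end{lemma}

The proof is in \S\ref{app:cluster}. It uses only the means and covariances of
the views.

\medskip\noindent{\bf Time complexity:} $\mathrm{poly}(n_H,k^m)$ once the views
are formed, compared with $(n_Hk)^{O(m)}$ in \cite{KSKO}.

\subsection{Classification and robust estimation}

Write $n=n_{L2}$, $t=t_{L2}$ and $b=\lfloor\alpha_{L2}n\rfloor$. Assign each task
$i$ of $\Dcal_{L2}$ to an index $a$ that minimizes
$\sum_j(y_{ij}-\ip{\tilde w_a}{x_{ij}})^2$. Let $T_a$ be the set of tasks assigned
to $a$, and let $q$ be the output of \textsc{Reweight} on their examples with
budget $bt$. Set
\[
 \hat p_a=\frac{|T_a|}{n},\qquad
 \hat w_a\in\arg\min_w\sum_{i\in T_a}\sum_jq_{ij}\,|y_{ij}-\ip w{x_{ij}}| .
\]
For a set $S$ of tasks, let
$V(S,w)=(|S|t-d)^{-1}\sum_{i\in S}\sum_j(y_{ij}-\ip w{x_{ij}})^2$ and
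$V(S)=\min_wV(S,w)$. Set
\begin{equation}\label{eq:minmax}
 \hat s_a^2=\min_{\substack{T'\subseteq T_a\\|T'|=|T_a|-b}}\ \
 \max_{\substack{S\subseteq T'\\|S|=|T_a|-2b}}V(S).
\end{equation}
Define $\check s_a^2$ by the same formula with $V(S,\hat w_a)$ in place of $V(S)$.
This is a trimmed mean: the optimal $S$ omits the $b$ tasks with the largest
squared residuals and the $b$ tasks with the smallest.

\begin{lemma}[Final estimates]\label{lem:refine}
Fix centers satisfying \eqref{eq:rough}. Under the conditions of
Theorem~\ref{thm:main} on $\Dcal_{L2}$, the bounds \eqref{eq:main} and
\eqref{eq:fast} hold for all $a$ with probability at least $1-\delta/3$.
\end{lemma}

The proof is in \S\ref{app:refine}.

\medskip\noindent{\bf Time complexity:} one semidefinite program, one linear
program and one sort per component, apart from \eqref{eq:minmax}.

\section{Related work}

{\bf Regression from batches.}
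The model and the three-step outline come from \cite{KSSKO,KSKO}. Later papers
treat more general distributions or a majority of outliers, but do not recover
Theorem~\ref{thm:main}. With equal weights, Das et al.~\cite{DJKS} need batches of
size about $k$, and Jain et al.~\cite{JSKDO} need some of size about $\sqrt k$.
Diakonikolas et al.~\cite{DKKLP} allow size $k^{O(1/m)}$, using sum-of-squares and
$d^{O(m)}$ batches. We know of no other proof of the theorem.

\medskip\noindent{\bf Covariate filtering.}
Lemma~\ref{lem:reweight} is a form of the stability argument of \cite{DKKLMS},
with a packing program as in \cite{CDG}. Filtering the covariates and then running
Huber or least absolute deviation regression is due to Pensia, Jog and
Loh~\cite{PJL}; see also \cite{SF}. Our regression step is their method, with a
short analysis for Gaussian noise.

\medskip\noindent{\bf Spectral methods.}
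The matrix $\hat Q$ is an instance of Li's principal Hessian directions~\cite{Li}.
Bounded functions of the label are common in this setting. Cao, Qi and
Wang~\cite{CQW} use one for uncorrupted mixed regression. Our observation is that
a bounded function lets covariate filtering replace robust PCA.

\medskip\noindent{\bf Pairs and tensors.}
Filtering differences of pairs and then rounding the resulting graph is due to
Diakonikolas, Kane, Karmalkar, Pensia and Pittas~\cite{DKKPP}.
Lemma~\ref{lem:select} does the job of their filter, which relies on
sum-of-squares certificates. Li and Liu~\cite{LL} cluster uncorrupted mixtures by
testing tensors of pairwise differences. Tensor products of independent views are
standard for latent variable models~\cite{AGHKT,VS}. We combine these ideas in the
matrices $A_{ij}$, which need no certificate.

\section{Conclusion}

The theorem of \cite{KSKO} follows from two features of its model: the covariance
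of the covariates is known, and a task contains independent examples. Each feature
is exploited by one convex program. We leave open whether the middle bound of
\eqref{eq:main} can be achieved in polynomial time when $\eps\gg t_{L2}^{-1/2}$.

\appendix
\section*{Appendix}

We rescale the labels so that $\rho=1$. Each of
Lemmas~\ref{lem:subspace}--\ref{lem:refine} uses fewer than $30k$ likely events,
which gives its failure probability $\delta/3$. All these events concern the data
before corruption. Besides the inequalities of Chernoff, Hoeffding, Bernstein,
McDiarmid and Weyl, we use three standard facts.

\begin{itemize}
\item[(F1)] \cite[Corollary~5.35]{Ver} Let $X$ be an $r\times d$ standard Gaussian
matrix. With probability at least $1-2e^{-u^2/2}$, every unit vector $v$ satisfies
$\big|\,\|Xv\|-\sqrt r\,\big|\le\sqrt d+u$.
\item[(F2)] \cite[Lemma~1]{LaM} With probability at least $1-2e^{-u}$, we have
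$|\chi^2_\nu-\nu|\le2\sqrt{\nu u}+2u$.
\item[(F3)] (Symmetrization and contraction \cite[Lemma~6.3, Theorem~4.12]{LT}.)
Let $F(u)=\sum_{i=1}^N\phi_i(\ip u{x_i})$, where the $\phi_i$ are random
$1$-Lipschitz functions with $\phi_i(0)=0$, and the pairs $(\phi_i,x_i)$ are
independent. For convex increasing $\Phi$ and independent random signs $\sigma_i$,
\[
 \E\,\Phi\Big(\sup_{\|u\|\le r}|F(u)-\E F(u)|\Big)
 \le\E\,\Phi\Big(4r\Big\|\sum_i\sigma_ix_i\Big\|\Big).
\]
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $\Delta\le2$, we have $\Delta^2\smin^2\le4\gamma^2$ and
$\Delta^6\pmin^2\le64\gamma^2$. Hence $\tilde\alpha\le16\gamma^2$. Also
$\gamma^2\le\gamma/\log(e/\gamma)\le1$. So the conditions on $\Dcal_{L1}$ imply
those of Lemma~\ref{lem:subspace}. Apply that lemma, then Lemma~\ref{lem:cluster}
conditionally on $U$, and then Lemma~\ref{lem:refine} conditionally on the
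centers.\qed

\section{Proofs of Lemmas~\ref{lem:reweight} and~\ref{lem:select}}\label{app:programs}

\begin{proof}[Proof of Lemma~\ref{lem:reweight}]
There are at most $\exp(2b\log(eN/2b))$ sets $S\subseteq\Ical$ with $|S|\le2b$.
By the hypothesis on $b$, this exponent is a small multiple of $\eta N$. By (F1)
and a union bound, it is therefore likely that
\[
 \Big\|\sum_{\Ical}x_ix_i^\top-N\Id\Big\|\le\frac{\eta N}{10},\qquad
 \Big\|\sum_Sx_ix_i^\top\Big\|\le\frac{\eta N}{10}\quad\text{whenever }|S|\le2b.
\]
Let $B\subseteq T$ be the inserted examples. For $i\in\Ical$, let $r_i=1$ if $i$
was deleted and $r_i=1-q_i$ otherwise. For every function $f$, writing
$f_i=f(x_i,y_i)$, we have
\begin{equation}\label{eq:diff}
 \sum_Tq_if_i-\sum_{\Ical}f_i=\sum_Bq_if_i-\sum_{\Ical}r_if_i .
\end{equation}
Since $\sum r_i\le2b$, the vector $r$ is a convex combination of indicators of
sets of size at most $2b$. Hence $\sum_{\Ical}r_i\ip v{x_i}^2\le\eta N/10$.

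The indicator of $T\setminus B$ is feasible for \textsc{Reweight}, so
$\sum_Tq_i\ip v{x_i}^2\le(1+\eta/10)N$. Also
$\sum_{\Ical}\ip v{x_i}^2\ge(1-\eta/10)N$. Applying \eqref{eq:diff} to $\ip vx^2$
gives $\sum_Bq_i\ip v{x_i}^2\le3\eta N/10$. So if $|f|\le1+\ip vx^2$, the right
side of \eqref{eq:diff} is at most $3b+4\eta N/10\le\eta N$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
From $\Psi(q)\le\Psi(0)=N$ we get $\|\sum_eq_eA_e\|\le\lambda N$. Raising $q$ to
$1$ on $G$ lowers the first term of $\Psi$ by $\sum_G(1-q_e)$, and raises the
second by at most $\|\sum_GA_e\|/\lambda$. By optimality,
$\sum_G(1-q_e)\le\|\sum_GA_e\|/\lambda$. Rounding at $1/2$ loses a factor $2$ in
each bound.
\end{proof}

\section{Proof of Lemma~\ref{lem:subspace}}\label{app:subspace}

In component $a$ we have $\E\cos y=\exp(-(\|w_a\|^2+s_a^2)/2)$. Differentiating
twice in $w_a$ gives
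$\E[\cos(y)(\Id-xx^\top)]=e^{-\rho_a^2/2}w_aw_a^\top$. Put
\[
 Q=\sum_ap_ae^{-\rho_a^2/2}w_aw_a^\top\succeq\frac12\sum_ap_aw_aw_a^\top,
 \qquad\eta=\gamma/200 .
\]
We claim that $\|\hat Q-Q\|\le3\eta$ on three likely events.
\begin{enumerate}
\item Lemma~\ref{lem:reweight}, with $f=\cos(y)(1-\ip vx^2)$, shows that $\hat Q$
is within $\eta$ of the unweighted average $\bar Q$ of $\cos(y)(\Id-xx^\top)$ over
the uncorrupted data.
\item Given the components of the tasks, the examples are independent, and each
$\cos(y)(1-\ip vx^2)$ has bounded subexponential norm. Bernstein's inequality,
over a $\frac14$-net of $9^d$ unit vectors $v$, puts $\bar Q$ within $\eta$ of its
conditional mean.
\item That mean is $Q$ with each $p_a$ replaced by the empirical frequency
$\bar p_a$. Hoeffding's inequality, over the $2^k$ sets of components, gives
$\sum_a|\bar p_a-p_a|\le\eta$.
\end{enumerate}
Let $P=\Id-UU^\top$. Since $Q\succeq0$ has rank at most $k$, Weyl's inequality
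gives $\|P\hat Q\|\le3\eta$. Hence $\|PQ\|\le6\eta$. Now
$p_aw_aw_a^\top\preceq2Q$. Moreover, $w_a$ lies in the range of $Q$, and the
nonzero eigenvalues of $Q$ are at least $\smin/2$. These two facts give,
respectively,
\[
 \|Pw_a\|^2\le\frac{2\|PQP\|}{p_a}\le\frac{12\eta}{\pmin},\qquad
 \|Pw_a\|=\|PQQ^{+}w_a\|\le\frac{12\eta}{\smin},
\]
where $Q^+$ is the pseudoinverse. By the definition of $\gamma$, one of these
yields $\|Pw_a\|\le\Delta/8$.\qed

\section{Proof of Lemma~\ref{lem:cluster}}\label{app:cluster}

\begin{lemma}\label{lem:mean}
Suppose that some $G\subseteq[h]$ with $|G|\ge0.9h$ satisfies
$\sum_G(z_j-\mu)(z_j-\mu)^\top\preceq3h\Id$. Then \textsc{Mean} returns a point
within $150$ of $\mu$.
\end{lemma}

\begin{proof}
For a unit vector $v$, write $f_j=\ip v{z_j-\mu}$. Then
$\sum_{i,j\in G}(f_i-f_j)^2\le2h\sum_Gf_j^2\le6h^2$. By Lemma~\ref{lem:select},
the selected set $E$ misses at most $h^2/100$ pairs of $G\times G$, so
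$|E|\ge0.8h^2$. Hence the set $K$ of averaged indices has $|K|\ge0.6h$. Each
$i\in K$ is paired in $E$ with at least $0.4h$ indices $j\in G$. Summing
$f_i^2\le2(f_i-f_j)^2+2f_j^2$ over these pairs, and using
Lemma~\ref{lem:select} again, gives
\[
 0.4h\sum_Kf_i^2\le2\cdot2400h^2+2h\cdot3h .
\]
So the average of $f_i^2$ over $K$ is at most $150^2$, for every $v$.
\end{proof}

\noindent{\bf Setup.}
In component $a$, the vector $yx$ has mean $w_a$ and covariance
$\rho_a^2\Id+w_aw_a^\top\preceq2\Id$. So, given its component $a$, an uncorrupted
task has independent views with mean $\mu_a=\sqrt{\tau/2}\,U^\top w_a$ and
covariance at most $\Id$, in dimension at most $k$. By \eqref{eq:subspace}, the
$\mu_a$ are at distance at least $D:=\frac34\Delta\sqrt{\tau/2}$ from each other.
The condition on $t_H$ gives $D\ge C_1p^{-1/m}$, where the constant $C_1$ is as
large as we wish. Write $\xi_{i\ell}=z_{i\ell}-\mu_{a(i)}$. We will use the inequality
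\begin{equation}\label{eq:peetre}
 1+\|u+u'\|^2\le2(1+\|u\|^2)(1+\|u'\|^2).
\end{equation}

\noindent{\bf Step 1: the data before corruption.}
Call task $i$ \emph{typical} if
\begin{equation}\label{eq:typical}
 \prod_\ell(1+\|\xi_{i\ell}\|^2)\le\frac{(1+k)^M}{\theta p}
 \qquad\text{and}\qquad
 \prod_\ell(1+\ip v{\xi_{i\ell}}^2)\le\frac{2^M}{\theta p^2}
\end{equation}
for each of the $k-1$ unit vectors $v$ pointing from $\mu_{a(i)}$ to another mean.
By independence of the views and Markov's inequality, a task is atypical with
probability at most $\theta p+k\theta p^2\le2\theta p$. Let $n_a$ be the number of
tasks from component $a$. The following events are likely.
\begin{itemize}
\item[(a)] At most $3\theta pn$ tasks are atypical, and $n_a\ge0.9pn$ for all $a$.
\item[(b)] For each $a$, the set $J_a=\{i:a(i)=a,\ \|\xi_{i1}\|^2\le k/\theta\}$
satisfies $|J_a|\ge(1-2\theta)n_a$ and
$\sum_{J_a}\xi_{i1}\xi_{i1}^\top\preceq2n_a\Id$.
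\item[(c)] The sum $Z$ of the $A_{ij}$, over all ordered pairs of typical tasks
from the same component, satisfies $\|Z\|\le4^Mn^2/p^2$.
\end{itemize}
Event (a) is Chernoff's bound. For (b), condition on the components. The
expectations of $|J_a|$ and of the sum are at least $(1-\theta)n_a$ and at most
$n_a\Id$, respectively. Apply Hoeffding's inequality to $|J_a|$ and to each entry
of the sum, using $n_a\ge Ck^4L$.

For (c), condition on $a(i)=a(j)$. The $M$ factors of $A_{ij}$ are then
independent, and each has expectation at most $3\Id$. Hence
$\E Z\preceq3^Mn^2\Id$. By \eqref{eq:peetre} and \eqref{eq:typical}, every term of
$Z$ has norm at most $R:=2^M(1+k)^{2M}/(\theta p)^2\le k^{5M}/(\theta p)^2$. So
changing one task changes each entry of $Z$ by at most $4nR$. By McDiarmid's
inequality, an entry deviates from its mean by more than $n^2/(p^2k^M)$ with
probability at most $2\exp(-\theta^4n/(8k^{12M}))$. The matrix has at most $k^M$
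rows and $n\ge k^{Cm}L$, so $\|Z-\E Z\|\le n^2/p^2$ is likely. This proves (c).

\medskip\noindent{\bf Step 2: the selected pairs.}
Call a task \emph{good} if it is typical and was not replaced. Let $G_a$ be the
set of good tasks from component $a$. As $\alpha_H\le\theta p$, all but
$4\theta pn$ tasks are good. Recall that $\lambda=4^M/(\theta^2p^4)$. By (c) and
Lemma~\ref{lem:select}, $E$ misses at most $2\|Z\|/\lambda\le2\theta^2p^2n^2$
pairs of $\bigcup_aG_a\times G_a$.

Now let $a\ne a'$, and let $v$ be the unit vector along $\mu_a-\mu_{a'}$. For
$i\in G_a$ and $j\in G_{a'}$ we have
$\mu_a-\mu_{a'}=(z_{i\ell}-z_{j\ell})-\xi_{i\ell}+\xi_{j\ell}$. Applying
\eqref{eq:peetre} twice gives
\[
 D^2\le4\,(1+\ip v{z_{i\ell}-z_{j\ell}}^2)
 (1+\ip v{\xi_{i\ell}}^2)(1+\ip v{\xi_{j\ell}}^2).
\]
Multiplying over $\ell$ and using \eqref{eq:typical}, we obtain
\[
 \ip{v^{\otimes M}}{A_{ij}v^{\otimes M}}\ge\theta^2p^4(D/4)^{2M}.
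\]
But $\|\sum_EA_{ij}\|\le2\lambda n^2$ by Lemma~\ref{lem:select}. Since
$D^{2M}\ge C_1^{12m}p^{-12}$, it follows that
\[
 |E\cap(G_a\times G_{a'})|\le\frac{2(8/D)^{2M}n^2}{\theta^4p^8}\le\theta^2p^4n^2 .
\]
There are at most $p^{-2}$ choices of $(a,a')$. So, viewed as a test of whether
two tasks share a component, $E$ errs on at most $3\theta^2p^2n^2$ ordered pairs
of good tasks.

\medskip\noindent{\bf Step 3: the centers.}
Call a good task $i$ \emph{reliable} if $E$ errs on $(i,j)$ for at most
$\theta pn$ good tasks $j$. At most $3\theta pn$ good tasks are unreliable. So all
but $7\theta pn<pn/2$ tasks are reliable, and each $G_a$ contains at least $pn/2$
reliable tasks.

Let $i\in G_a$ be reliable. The set $\Gamma_i$ has at most
$5\theta pn\le6\theta n_a$ elements outside $G_a$. The set $\Gamma_i\cap G_a$
misses at most $6\theta n_a$ of the $n_a$ original tasks of component $a$. By (b),
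Lemma~\ref{lem:mean} applies with $G=\Gamma_i\cap G_a\cap J_a$, and gives
$\|\tilde\mu_i-\mu_a\|\le150$.

Therefore every reliable $\tilde\mu_i$ is kept. Conversely, every kept point is
within $300$ of a reliable one, and so within $450$ of some $\mu_a$. Since
$D>1800$, exactly one point is chosen near each $\mu_a$. The corresponding center
satisfies $\|\tilde w_a-w_a\|\le450\sqrt{2/\tau}+\Delta/8\le\Delta/4$.\qed

\section{Proof of Lemma~\ref{lem:refine}}\label{app:refine}

{\bf Classification.}
In a task from component $a$, the residuals $y-\ip{\tilde w_{a'}}x$ are
independent centered Gaussians of variance $s_a^2+\|w_a-\tilde w_{a'}\|^2\le8$.
This variance is at most $s_a^2+\Delta^2/16$ for $a'=a$, and at least
$s_a^2+9\Delta^2/16$ otherwise. By (F2) and the condition on $t$, it is likely
that all $nk$ mean squared residuals differ from their expectations by less than
$\Delta^2/4$. Then every task that was not replaced is classified correctly.

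Fix $a$ and drop it from $w_a$, $s_a$ and $T_a$. Let $\Ical$ be the original set
of tasks from component $a$, and let $h=|\Ical|$ and $N=ht$. We have just shown
that $T$ arises from $\Ical$ by at most $b$ deletions and $b$ insertions of tasks.
From now on we condition on the components whenever we consider the examples.

\medskip\noindent{\bf The mixing weight.}
By Chernoff's bound, it is likely that $|h/n-p_a|\le\eps p_a\sqrt{t/d}\le p_a/2$.
Together with $\big||T|-h\big|\le b$, this gives the bound on $\hat p_a$. Since
$h\ge\pmin n/2$ and $t<d$, the hypotheses also give
\begin{equation}\label{eq:small}
 d\le\zeta\eps^2N,\qquad L\le\zeta\eps^2h,\qquad b\le\zeta\eps h,\qquad
 \Lambda:=L+2+3b\log\frac{eh}{3b}\le\zeta\eps h,
\end{equation}
where the constant $\zeta$ is as small as we wish.

\medskip\noindent{\bf The regression vector.}
Let $r=\eps s/8$, and sum over the $N$ examples of $\Ical$ to define
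\[
 F(u)=\sum\big(|y-\ip{w+u}x|-|y-\ip wx|\big)=\sum\big(|e-\ip ux|-|e|\big).
\]
Let $F_q(u)$ be the first sum taken instead over the examples of $T$, with weights
$q$. For $\|u\|=r$,
\[
 \E F(u)=N\sqrt{2/\pi}\,\big(\sqrt{s^2+r^2}-s\big)\ge\frac{Nr^2}{4s}=\frac{Nr\eps}{32}.
\]
Apply (F3) with $\Phi(z)=\exp(z^2/(64r^2N))$. Its right side equals
$\E\exp(\chi_d^2/4)=2^{d/2}$. By Markov's inequality, it is likely that
\[
 \sup_{\|u\|\le r}|F(u)-\E F(u)|\le8r\sqrt{N(d+L)}\le Nr\eps/100 .
\]
Each summand of $F(u)$ is at most $|\ip ux|\le r(1+\ip{u/r}x^2)$ in absolute
value. So Lemma~\ref{lem:reweight}, with $\eta=\eps/100$ and budget $bt$, gives
$|F_q(u)-F(u)|\le Nr\eps/100$ for all $\|u\|=r$. Hence $F_q>0$ on this sphere.
As $F_q$ is convex and $F_q(0)=0$, its minimizer $\hat w-w$ lies inside:
\begin{equation}\label{eq:lad}
 \|\hat w-w\|\le\eps s/8 .
\end{equation}
(If $s=0$, then $F$ is homogeneous with $\E F(u)=N\sqrt{2/\pi}\,\|u\|$, and the
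same comparison at every radius gives $\hat w=w$.)

\medskip\noindent{\bf The noise variance.}
Call $S\subseteq\Ical$ \emph{large} if $|S|\ge h-3b$. Then $|S|t-d\ge N/2$. Let
$X_S$ and $e_S$ be the design matrix and the noise vector of $S$ before
corruption, and let $\Pi_S$ project onto the column space of $X_S$. Then
\[
 (|S|t-d)\,V(S)=\|e_{\Ical}\|^2-\|e_{\Ical\setminus S}\|^2-\|\Pi_Se_S\|^2 .
\]
The three terms are $s^2$ times chi-squared variables with $N$, $(h-|S|)t$ and
$d$ degrees of freedom. Apply (F2) with $u=L+1$ to the first. Apply it with
$u=\Lambda$ to the other two, with a union bound over the at most
$\exp(3b\log(eh/3b))$ large sets. By \eqref{eq:small}, the total deviation from
$(|S|t-d)s^2$ is at most $s^2$ times
\[
 O\big(\sqrt{NL}+\sqrt{(bt+d)\Lambda}+\Lambda\big)=O\big(\sqrt\zeta\,\eps h\sqrt t\big).
\]
Therefore
\begin{equation}\label{eq:V}
 |V(S)-s^2|\le\frac{\eps s^2}{2\sqrt t}\qquad\text{for every large }S.
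\end{equation}
In \eqref{eq:minmax}, some $T'$ contains no replaced task, and every $T'$ contains
an $S$ with no replaced task. Each such $S$ is large, because $|T|\ge h-b$. So
$\hat s^2$ lies between two values of $V$ on large sets, and \eqref{eq:V} gives
the middle bound of \eqref{eq:main}.

Finally, on the events above we have $\|\Pi_Se_S\|^2\le(2d+3\Lambda)s^2$ and
$\|X_S\|^2\le2N$ for every large $S$. By Pythagoras' theorem, \eqref{eq:small}
and \eqref{eq:lad},
\[
 0\le V(S,\hat w)-V(S)=\frac{\|\Pi_Se_S-X_S(\hat w-w)\|^2}{|S|t-d}
 \le\frac{s^2}{4}\Big(\eps^2+\frac{\eps}{\sqrt t}\Big).
\]
With \eqref{eq:V}, this gives
$|V(S,\hat w)-s^2|\le\eps\max\{\eps,t^{-1/2}\}s^2$ for every large $S$. The same
min--max argument then proves \eqref{eq:fast}.\qed

\end{document}
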